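# Exact Spatial Scan Statistics over Boxes: Algorithms and Oracle Lower Bounds in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A spatial scan statistic adds up a few weights, such as cases and population, in each region of a family, and reports the region that maximizes a convex function of these sums. We study the cost of doing this exactly when the regions are all axis-parallel boxes on $n$ points, in a fixed dimension $d\ge2$.

First, for a measurement and a nonnegative baseline, we maximize every convex discrepancy function, including the Kulldorff statistic, in $\tilde O(n^d)$ time. Up to logarithmic factors this is the standard bound for a single linear function. Earlier methods for general weights take about $n^{2d-1}$ time. Second, for $r$ real weights per point, $2\le r\le 2d+1$, we give an $\tilde O(n^{d+(r-1)/2})$ time algorithm. This covers multivariate and multinomial scan statistics.

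Third, we prove that both exponents are optimal when the convex function is given by an evaluation oracle, even for randomized algorithms. No complexity hypothesis is needed. For $r\ge3$ the second exponent stays optimal when all weights are positive, except possibly for $(d,r)=(2,3)$. The same exponents give the worst-case number of vertices of the convex hull of all box sums.

**Categories and Subject Descriptors:** F.2.2 Nonnumerical Algorithms and Problems; G.3 Probability and Statistics

**General Terms:** Algorithms, Theory

**Keywords:** Scan Statistics, Convex Discrepancy, Parametric Optimization, Lower Bounds

## 1. INTRODUCTION

The scan statistic of Kulldorff [12] is a standard tool for locating a disease cluster or other hotspot. It scores a region by a likelihood ratio, which is a convex function of the measurement and the baseline in the region. Applications extend this setting in two ways. Time and covariates add dimensions to the regions. Several data streams [13] or outcome categories [11] add weights to each point.

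Agarwal, McGregor, Phillips, Venkatasubramanian and Zhu [1] gave an exact $O(n^4)$ algorithm for planar rectangles. Building on [2], they also mapped each rectangle to the point formed by its two sums, and probed this point set in a few directions. Each probe maximizes a *linear* discrepancy function, which takes $O(n^d)$ time for boxes in $\mathbb R^d$ [5, 7]. One correctly chosen direction finds the optimum, but that direction is unknown, so the method is approximate. This raises a basic question: how much harder is convex discrepancy than linear discrepancy?

Matheny and Phillips [14] improved the approximations, and still list $O(n^4)$ as the exact planar bound. Two better bounds follow from known tools. Bernholt, Eisenbrand and Hofmeister [6] solve the problem for intervals in linear time, and enumerating the other $2d-2$ sides then gives $\tilde O(n^{2d-1})$. For unit weights, the hull of the sums is a lattice polygon with $O(n^{2/3})$ vertices, so probing finds it in $O(n^{d+2/3})$ time.

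On the negative side, Backurs, Dikkala and Tzamos [4] derived an $n^{d-o(1)}$ lower bound for linear functions from the Max-Weight $k$-Clique hypothesis. Alman and Vassilevska Williams [3] have since refuted that hypothesis.

### 1.1 Our Contribution

Throughout, $d\ge2$ and the number $r$ of weights are fixed, with $2\le r\le2d+1$.

- For a measurement and a nonnegative baseline, we compute the entire convex hull of the box sums in deterministic $\tilde O(n^d)$ time (Theorem 4.6). This maximizes any convex discrepancy function exactly.
- For $r$ arbitrary real weights, we maximize any convex function in $\tilde O(n^{d+(r-1)/2})$ time (Theorem 3.2).
- We construct point sets whose hulls have nearly this many vertices (Theorem 5.3). They force nearly this many evaluations of a convex function given by an oracle (Theorem 5.4).

The resulting exponents of $n$ in the oracle model are as follows.

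| Weights | $r=2$ | $r=3$ | $4\le r\le 2d+1$ |
|---|---|---|---|
| positive, $d=2$ | $2$ | between $5/2$ and $3$ | $2+(r-1)/2$ |
| positive, $d\ge3$ | $d$ | $d+1$ | $d+(r-1)/2$ |
| arbitrary signs | $d+1/2$ | $d+1$ | $d+(r-1)/2$ |

Thus, with two weights, the sign of the baseline is worth a factor of $\sqrt n$. With five weights in the plane, the exhaustive search of [1] has the optimal exponent. One entry of the table remains open. The lower bounds concern algorithms that work for every convex function, and they do not exclude a faster method for one particular formula.

The main algorithm divides the boxes into $\tilde O(n^d)$ cells. Each cell can have about $\sqrt n$ hull vertices of its own, which is too many to list. We arrange the cells into few chains of nested boxes, and show that the cells of a chain can share this cost. For the lower bounds we place box sums on a paraboloid. The obstacle is that opposite sides of a box do not interact, and we overcome it by storing an additive code in the low-order digits of the sides.

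## 2. PRELIMINARIES

Let $P$ be a set of $n$ points in $\mathbb R^d$, with weights $w:P\to\mathbb R^r$. Coordinates may repeat. For a closed axis-parallel box $R$, let $w(R)=\sum_{p\in P\cap R}w(p)$. Let $H(P)$ be the convex hull of all the vectors $w(R)$.

PROBLEM 2.1 (CONVEX DISCREPANCY). *Given $P$, $w$ and an evaluation oracle for a function $f$ that is convex on $H(P)$, find a box $R$ maximizing $f(w(R))$.*

In the classical case $w=(m,b)$ consists of a measurement $m\ge0$ and a baseline $b>0$, each scaled to total $1$. The Kulldorff statistic is
$$f(m,b)=m\log\frac mb+(1-m)\log\frac{1-m}{1-b}$$
for $m>b$, and zero elsewhere.

A *candidate set* is a set of boxes whose sums include every vertex of $H(P)$. A convex function attains its maximum at a vertex, so it suffices to evaluate $f$ on a candidate set. We use the real RAM and charge unit time per evaluation. The notation $\tilde O$ hides a power of $\log n$ that depends on $d$ and $r$.

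**Boundary conditions.** We maximize over all boxes. Restrictions on the mass of a region, such as the minimum support in [1] or a population cap, are not covered.

**Anchoring.** A box either meets the median hyperplane orthogonal to the first axis, or lies strictly on one side of it. We recurse on the two sides, and treat the boxes that meet the hyperplane in the same way along the next axis. After $d$ axes, all remaining boxes contain a common *anchor* point. The recurrences
$$T_i(n)\le2T_i(n/2)+T_{i+1}(n)+O(n)$$
preserve every bound $\tilde O(n^c)$ with $c>1$. So, after adding one empty box to the output, our algorithms need only handle boxes that contain a given anchor.

Such a box has $D=2d$ *sides*, one for each signed coordinate direction. For side $j$, rank the points strictly beyond the anchor in that direction as $1,2,\dots$, going outwards and breaking ties arbitrarily. Let $p_j$ be the rank of $p$, with $p_j=0$ for unranked points. An integer is *legal* for side $j$ if it is $0$ or the last rank among the points with a given coordinate.

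A *position* is a vector $x$ of $D$ legal integers. It represents the box that contains exactly the points with $p_j\le x_j$ for all $j$. We write $w(x)$ for its sum.

**Blocks and cells.** Let $L$ be the least power of two with $L^2>n$, so that $L^D=O(n^d)$. A *block* of side $j$ is a dyadic interval $I=[a,a+\ell)\subseteq[0,L^2)$ that has length $1\le\ell\le L$ and contains a legal integer. Its *children* are those of its two halves that are blocks. Elements of a block are always understood to be legal integers. Put
$$P(I)=\{p: a<p_j<a+\ell\},\qquad K(I,J)=|P(I)\cap P(J)|,$$
where $J$ is a block of another side. Note that $|P(I)|<\ell$. Range trees give $w(x)$ and $K(I,J)$ in $\tilde O(1)$ time, and list $P(I)\cap P(J)$ in $\tilde O(1+K(I,J))$ time.

A *cell* is a product $C=I_1\times\dots\times I_D$ of blocks. Its graph $G(C)$ joins sides $i$ and $j$ when $K(I_i,I_j)>0$, and this number is the *load* of the edge. Within $C$, whether a box contains $p$ depends only on the sides $i$ with $p\in P(I_i)$. These sides are pairwise adjacent. Hence:

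> (∗) On a cell $C$, the function $w$ is a sum of functions, each depending on the sides in one component of $G(C)$.

## 3. AN EXACT ALGORITHM FOR ARBITRARY WEIGHTS

Partitioning into cells on which the coordinates separate is an idea of Overmars and Yap [17]. We need a partition with an extra property: its projections must also be small.

Start with all cells whose blocks have length $L$. While some cell $C$ has a side of degree at least two in $G(C)$, replace $C$ by the cells obtained from the children of that side's block. We say that the side has been *halved*. The resulting *terminal cells* partition the positions, and their graphs are matchings. The *shape* of a cell is its vector of block lengths. There are $\tilde O(1)$ shapes.

LEMMA 3.1. *Fix a shape, a set $U$ of at least $D-1$ sides, and a set $E$ of disjoint pairs in $U$. Let $\mathcal T_U$ be the set of distinct projections $(I_i)_{i\in U}$ of terminal cells of this shape. Then*
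$$\sum_{(I_i)\in\mathcal T_U}\ \prod_{\{i,j\}\in E}K(I_i,I_j)=O(L^{|U|}).$$

PROOF. The sum counts projections together with a choice of one point of $P(I_i)\cap P(I_j)$ for each pair in $E$. We encode each such object with $O(L)$ possibilities per side. Fix a terminal cell having the given projection, and consider the sequence of halvings that produced it.

For a pair in $E$, the chosen point determines both blocks, since their lengths are fixed. This has fewer than $L^2$ possibilities. Any other side that was never halved has at most $L$ possible blocks. Call all these sides *known*.

Let $i\in U$ be any remaining side. Just before its last halving it had two neighbors, so it had a neighbor $\phi(i)\in U$. Let $q_i$ be a point witnessing that edge. The point $q_i$ determines the parent of $I_i$, and so determines $I_i$ up to two choices. We record the map $\phi$, for which there are $O(1)$ possibilities.

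On each cycle of $\phi$, record the side $i$ that was halved last. At that moment $\phi(i)$ already had its final block. So $q_i$ and one bit determine both $I_i$ and $I_{\phi(i)}$, with at most $2L^2$ possibilities. These two sides become known.

Every other side now reaches a known side by iterating $\phi$. Once $I_{\phi(i)}$ is known, $q_i$ lies in $P(J)$, where $J$ is the block of length $L$ containing $I_{\phi(i)}$. This leaves at most $2L$ possibilities for $I_i$. □

Taking $U$ to be all sides and $E=\emptyset$ shows that there are $\tilde O(L^D)$ terminal cells. The halving process has logarithmic depth, so it takes $\tilde O(L^D)$ time.

To *resolve* an edge $\{i,j\}$ of load $K$, halve $I_i$ recursively until each piece $v$ has $K(v,I_j)=0$. At most $K$ blocks are halved on each level, so there are $\tilde O(K)$ pieces.

THEOREM 3.2. *For fixed $d\ge2$ and $2\le r\le2d+1$, and arbitrary real weights, a candidate set can be computed in $\tilde O(n^{d+(r-1)/2})$ time. Problem 2.1 can be solved in the same time.*

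PROOF. Resolve all edges of all terminal cells. Apply Lemma 3.1 with $U$ all sides and $E$ ranging over the possible edge sets. It shows that $\tilde O(L^D)$ cells result. By (∗), the sums on each of them form a Minkowski sum $A_1+\dots+A_D$, where $A_j\subset\mathbb R^r$ and $|A_j|\le L$. It suffices to list tuples that represent all hull vertices of such a sum in $\tilde O(L^{r-1})$ time.

Pad each set with copies of a point until it has at least $r+1$ elements, and perturb the points symbolically into general position. Every original vertex is still represented by a vertex of the perturbed sum, as one sees by maximizing in a direction that exposes it.

Each facet is now a sum of simplices $F_1+\dots+F_D$ with $\sum\dim F_j=r-1$. Its normal is therefore a facet normal of the sum of some $r-1$ of the sets, as in Weibel [18]. The facets of that partial sum are sections of facets of the Cayley polytope. This is the hull of the sets $A_j\times\{e_j\}$, for $r-1$ affinely independent points $e_j\in\mathbb R^{r-2}$. It has $O(L)$ vertices in dimension $2r-2$, so its $O(L^{r-1})$ facets can be computed in $\tilde O(L^{r-1})$ time [8].

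For each normal found, we look up the extreme point of each remaining set. For $r=2$ this is a binary search on a polygon. For $r\ge3$ it takes $\tilde O(1)$ time after $O(L^{\lfloor r/2\rfloor+\epsilon})=O(L^{r-1})$ preprocessing, by ray shooting in the dual [15]. We output the $O(1)$ vertices of each facet. □

## 4. AN EXACT ALGORITHM FOR NONNEGATIVE BASELINES

In this section $w=(m,b)$, where $b\ge0$ and $m$ is arbitrary. For real $\lambda$, compare positions lexicographically by the *key*
$$\bigl(m(x)-\lambda b(x),\ b(x),\ x_1,\dots,x_D\bigr).$$
The position with the larger key *wins at $\lambda$*. A position is *optimal* if it is the best of all positions at some $\lambda$.

Every vertex of the hull is exposed by a direction whose $m$-component is nonzero. It therefore suffices to list a superset of the optimal positions, and to repeat with $-m$ in place of $m$. This is the usual correspondence between hulls and parametric optimization [10].

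We use two simple facts. Lexicographic order respects addition, so by (∗) the best position in a cell can be chosen one component at a time. Also, the best element of an explicit list of size $s$ changes fewer than $s$ times as $\lambda$ varies. This *envelope* is found in $\tilde O(s)$ time by a planar hull computation.

### 4.1 Thresholds

The next lemma is the only place where the sign of $b$ is used directly.

LEMMA 4.1. *If $x\le x'$ coordinatewise and $x\ne x'$, there is $\theta\in[-\infty,\infty]$ such that $x'$ beats $x$ at $\lambda$ exactly when $\lambda\le\theta$.*

PROOF. We have $b(x')\ge b(x)$. If the inequality is strict, take $\theta=(m(x')-m(x))/(b(x')-b(x))$. Otherwise the comparison does not depend on $\lambda$. □

Fix a side $j$, and write a position as $(u,y)$, where $u=x_j$. The *context* of $y$ at a block $v$ of side $j$ is the vector of counts
$$\bigl(\,|\{p\in P(v):p_i\le y_i\}|\,\bigr)_{i\ne j}.$$
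For $u,u'\in v$, the difference $w(u,y)-w(u',y)$ involves only points of $P(v)$, and the context determines which ones. So if $y$ and $y'$ have the same context at $v$, then
$$w(u,y)-w(u',y)=w(u,y')-w(u',y')\qquad(u,u'\in v).\tag{4.1}$$
The same identity holds for keys. Thus $y$ and $y'$ rank the elements of $v$ identically. Moreover, the comparison of $(u,y)$ with $(u,y')$ is the same for all $u\in v$.

The *response* in $v$ to $y$ at $\lambda$ is the $u\in v$ for which $(u,y)$ is best. Suppose that $v$ has two children. By Lemma 4.1 there is a *threshold* $\theta$ such that the response lies in the upper child exactly when $\lambda\le\theta$. Indeed, $\theta$ is the maximum over the upper child of the minimum over the lower child of the values given by that lemma. It depends only on $v$ and the context. Thresholds correspond to the bridges in the hull trees of Overmars and van Leeuwen [16].

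LEMMA 4.2. *After $\tilde O(L^D)$ preprocessing, any threshold or response can be found in $\tilde O(1)$ time.*

PROOF. Points of $P(v)$ have rank zero on the side opposite to $j$. So a block of length $\ell$ has at most $\ell^{D-2}$ contexts. For each context, prefix sums and an envelope give the threshold in $\tilde O(\ell)$ time. A side has at most $L^2/\ell$ blocks of length $\ell$, so each length costs $\tilde O(L^2\ell^{D-2})=\tilde O(L^D)$. Contexts are located by binary search. A response is found by descending from $v$ according to the thresholds. □

### 4.2 Pruning Along a Chain

Cells $C_t=I\times O_t$, for $t=1,\dots,c$, form a *chain for side $j$* if they have the same block $I$ on side $j$, and every element of $O_t$ is smaller in all coordinates than every element of $O_{t+1}$. The next lemma lets a whole chain pay for the length of $I$ only once.

LEMMA 4.3. *Let $C_1,\dots,C_c$ be a chain for side $j$, and let $k_t$ be the total load at $j$ in $G(C_t)$. Let $S_t\subseteq O_t$ be nonempty sets such that every optimal position in $C_t$ lies in $I\times S_t$. Suppose that a subroutine returns the best element of $\{u\}\times S_t$ at $\lambda$, given $t$, $u\in I$ and $\lambda$.*

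*Then we can compute nonempty lists $X_t\subseteq I$ such that every optimal $x\in C_t$ has $x_j\in X_t$. The total size of the lists, the number of subroutine calls, and the remaining running time are all*
$$\tilde O\Bigl(L+\sum_t(1+k_t)\Bigr).$$

PROOF. Place one token for each $t$ at $I$, and move the tokens down the tree of blocks. The list $X_t$ consists of the leaves reached by copies of token $t$. At a block with one child, all tokens move to that child.

Consider a block $v$ with two children. Token $t$ is *unsettled* if $K(v,J)>0$ for some block $J$ of $O_t$. Unsettled tokens are copied to both children. For any other token, all elements of $O_t$ have the same context at $v$. Group these tokens by context.

Consider a group whose threshold is $\theta$. If $\theta$ is infinite, send the group to the child that always contains the response. Otherwise fix $u_0\in v$, and call the subroutine with $u_0$ and $\theta$ for each token in the group. Let $(u_0,y^*)$ be the best answer at $\theta$, and let $t^*$ be its token. Then:

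- copy $t^*$ to both children;
- send each $t>t^*$ to the upper child;
- send each $t<t^*$ to the lower child.

*Correctness.* Let $(u,y)\in C_t$ be the best position at $\lambda$, and suppose that token $t$ has reached a block $v\ni u$ with two children. Since $u$ is the response to $y$, it is in the upper child exactly when $\lambda\le\theta$. Only the last two rules need checking.

In those cases $y$ and $y^*$ have the same context, so by (4.1) we may compare them without specifying an element of $v$. At $\lambda$, optimality says that $y$ beats $y^*$. At $\theta$, the choice of $y^*$ and the fact that $y\in S_t$ say that $y^*$ beats $y$. If $t>t^*$, then $y>y^*$, and Lemma 4.1 gives $\lambda<\theta$. If $t<t^*$, then $y<y^*$, and it gives $\lambda>\theta$. In both cases the token follows $u$.

*Cost.* Contexts are coordinatewise nondecreasing along the chain. At a block of length $\ell$ their entries lie in $[0,\ell)$, so there are at most $D\ell$ groups. Each group creates at most one extra token, for a total of at most $DL$ per level. Token $t$ is unsettled at no more than $k_t$ blocks per level. Hence there are at most $c+(DL+\sum_t k_t)\log_2L$ tokens, and each causes at most one call per level. □

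We next need a partition into few chains. Engel, Mitsis, Pelekis and Reiher [9] bound the size of a weak antichain by the total size of its projections. The following is a constructive dual form of their peeling argument. Let $\pi_i$ delete coordinate $i$.

LEMMA 4.4. *A finite set $S\subset\mathbb Z^e$, with $e$ fixed, can be partitioned in $\tilde O(|S|)$ time into at most $\sum_i|\pi_i(S)|$ sequences that increase strictly in every coordinate.*

PROOF. Let $S_0=S$. Obtain $S_i$ from $S_{i-1}$ by deleting the lowest point on each line parallel to axis $i$. This deletes at most $|\pi_i(S)|$ points. Map each point of $S_i$ to its predecessor in $S_{i-1}$ on that line. This map is injective. The composition of the $e$ maps is an injection $S_e\to S$ that strictly decreases every coordinate. It partitions $S$ into paths, each ending at a different deleted point. □

### 4.3 Pairs of Sides

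A terminal cell may contain edges, and we cannot afford the product of the lists of their endpoints.

LEMMA 4.5. *Let $\{i,j\}$ be an edge of load $K$ in a terminal cell $C$. Let $X_i\subseteq I_i$ and $X_j\subseteq I_j$ be nonempty lists that contain $x_i$ and $x_j$ for every optimal $x\in C$. In $\tilde O(K+|X_i|+|X_j|)$ time we can compute a nonempty list $Y\subseteq I_i\times I_j$ that contains $(x_i,x_j)$ for every optimal $x\in C$.*

PROOF. By (∗), the other coordinates do not affect responses on these two sides, so fix them arbitrarily within $C$.

Take each block $v\subseteq I_i$ that has two children and contains an element of $X_i$. As $x_j$ ranges over $I_j$, at most $1+K(v,I_j)$ contexts occur at $v$. For each such context with finite threshold $\theta$, find the response $u\in v$ at $\theta$. Then find the response $u'\in I_j$ to $u$ at $\theta$, and put $(u,u')$ in $Y$. Each level of blocks contributes at most $|X_i|+K$ pairs. Do the same with the two sides exchanged. Finally, pair each $u\in X_i$ with the response to it in $I_j$ for all sufficiently large $\lambda$.

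Let $x\in C$ be best at $\lambda$. Then $x_i$ and $x_j$ are responses to each other. Consider the thresholds met on the two descents, from $I_i$ to $x_i$ and from $I_j$ to $x_j$. If none lies in $[\lambda,\infty)$, both descents are unchanged at every larger parameter, and the final step lists $(x_i,x_j)$.

Otherwise let $\theta$ be the least threshold in that range. Both descents are unchanged at $\theta$. Say that $\theta$ belongs to the block $v\ni x_i$. When $v$ is processed with the context of $x$, we find $u=x_i$ and then $u'=x_j$. □

### 4.4 Exact-Hull Algorithm

Order the edges of each terminal cell by decreasing load. Call the first edge *heavy* and the others *light*. Let $K_1(C)\ge K_2(C)$ be the first two loads, with value $1$ when the edge does not exist.

Partition the terminal cells into $\tilde O(1)$ *classes* according to their shape, their ordered edge set, and the power of two $\kappa$ with $\kappa\le K_2(C)<2\kappa$. To *prune side $j$* in a class, group its cells by $I_j$, apply Lemma 4.4 to the indices of the other blocks in each group, and apply Lemma 4.3 to each resulting chain.

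**Algorithm 1** Algorithm **Exact-Hull**

```
Build the terminal cells and the table of thresholds.
for each class do
  if the class has a heavy edge then
    Prune its two sides, with S_t = O_t.
    In each cell, compute its list Y (Lemma 4.5) and the envelope of Y.
  Prune every other side, with S_t the elements of O_t
    whose heavy pair (if there is one) lies in Y.
  for each cell in the class do
    Compute the list of each light edge (Lemma 4.5).
    Merge the envelopes of the lists of all components.
    Output the positions on the merged envelope.
```

THEOREM 4.6. *Fix $d\ge2$, and let $w=(m,b)$ with $b\ge0$. Then $H(P)$ has $\tilde O(n^d)$ vertices. It can be computed, with a box for each vertex, in deterministic $\tilde O(n^d)$ time. Problem 2.1 can be solved in the same time.*

PROOF. By Lemmas 4.3 and 4.5, every optimal position in a cell lies in the product of the lists of its components. It is the best element of that product at some $\lambda$, so it appears on the merged envelope. The merge takes time nearly linear in the total size of the lists.

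For the running time, fix a class $\mathcal C$. Lemma 3.1, with $U$ all sides and $E$ the first two edges (or as many as exist), gives $\sum_{C\in\mathcal C}K_1(C)K_2(C)=O(L^D)$. Therefore
$$\sum_{C\in\mathcal C}K_1(C)=O(L^D/\kappa).\tag{4.2}$$
For every side $i$ we also have
$$|\pi_i(\mathcal C)|=O(L^{D-1}/\kappa).\tag{4.3}$$
To see this, apply Lemma 3.1 with $U$ all sides but $i$. If there are fewer than two edges, then $\kappa=1$, and we take $E=\emptyset$. Otherwise one of the first two edges avoids $i$. Its load is at least $\kappa$ throughout the class, and we let $E$ consist of this edge.

By Lemma 4.4, summed over the blocks $I_j$, pruning side $j$ uses at most $\sum_{i\ne j}|\pi_i(\mathcal C)|=O(L^{D-1}/\kappa)$ chains. The load at $j$ in a cell $C$ is at most $K_1(C)$. By (4.2) and Lemma 4.3, the total list size and the number of subroutine calls are $\tilde O(L^D/\kappa)$.

Each call takes $\tilde O(\kappa)$ time, because with $x_j$ fixed the components can be optimized separately:

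- An isolated side, or the neighbor of $j$, needs one response.
- A light edge avoiding $j$ is resolved into $\tilde O(\kappa)$ pieces. In each piece its two sides are independent and need one response each.
- A heavy edge avoiding $j$ needs one search in the envelope of $Y$, which has already been built.

Thus pruning costs $\tilde O(L^D)$ per class. By (4.2) and the bound on the list sizes, so do all uses of Lemma 4.5 and all merges. We repeat with $-m$, combine the anchored subproblems, and take the planar hull of the resulting sums. □

## 5. LOWER BOUNDS

### 5.1 Encoding Functions by Points

Number the sides $1,\dots,2d$ so that sides $j$ and $j+d$ are opposite, and let $e_j$ be the outward unit vector of side $j$. Fix $k\ge1$ and an even base $N\ge2$. In this section $x$ ranges over $\{0,\dots,N^{2k}-1\}^{2d}$, and $R(x)$ is the box that extends a distance $x_j$ from the origin in each direction $e_j$.

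Name the base-$N$ digits of $x_j$, most significant first, as
$$h_j(1),\dots,h_j(k),\ y_j(k),\dots,y_j(1).$$
We call the $h_j(s)$ *head digits*. A function of $x$ is *local* if it is a sum of terms of the following kind: a term depends only on the first $\alpha$ digits of one side and the first $\beta$ digits of a side on another axis, where $\alpha,\beta\ge1$ and $\alpha+\beta=2k+1$.

Every function of a single side is local. For sides $i,j$ on different axes, so are the products
$$h_i(s)h_j(s')\ \text{ for all }s,s',\qquad\quad h_i(s)y_j(s')\ \text{ for }s\le s'.\tag{5.1}$$
The use of reversed digits, and of differences to realize such terms by points, comes from Backurs, Dikkala and Tzamos [4].

LEMMA 5.1. *Let $t_1,\dots,t_{r-1}$ and $Q$ be local, and write $t=(t_1,\dots,t_{r-1})$. Suppose that $Q(x)\ge\|t(x)\|^2$ for all $x$, and that equality is attained for $V$ distinct values of $t$. Then there is a weighted set $P$ of $O(kN^{2k+1})$ points such that $H(P)$ has at least $V$ vertices. If $t_1$ is a nonnegative linear combination of the $x_j$, all weights can be taken positive.*

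PROOF. Consider a term $F(u,v)$, where $u=\lfloor x_i/N^{2k-\alpha}\rfloor$ and $v=\lfloor x_j/N^{2k-\beta}\rfloor$. Set $F=0$ at negative arguments. For each $(u,v)$, place the weight
$$F(u,v)-F(u-1,v)-F(u,v-1)+F(u-1,v-1)$$
at the point $uN^{2k-\alpha}e_i+vN^{2k-\beta}e_j$. The sum over $R(x)$ telescopes to the term. There are $O(k)$ choices of $(i,j,\alpha)$, each using $N^{2k+1}$ locations. Adding the weights at equal locations gives $w(R(x))=(t(x),Q(x))$. Every box that contains the origin contains the same points as some $R(x)$.

Subtract a large constant $\Delta$ from the last weight at the origin. Let $\tau$ be one of the $V$ values. On the sum of $R(x)$, the linear function $z\mapsto2\tau\cdot(z_1,\dots,z_{r-1})-z_r$ equals
$$\Delta+\|\tau\|^2-\|t(x)-\tau\|^2-\bigl(Q(x)-\|t(x)\|^2\bigr).$$
For large $\Delta$, boxes that miss the origin cannot maximize this function. Its unique maximizer is then $(\tau,\|\tau\|^2-\Delta)$, which is therefore a vertex.

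If $t_1=\sum c_jx_j$ with $c_j\ge0$, realize it by placing weight $c_j$ at $e_j,2e_j,\dots,(N^{2k}-1)e_j$. All first weights are then nonnegative. Add a tiny positive amount to each of them. This does not reduce the number of vertices, since a vertex remains near each old one. Finally, add a large multiple of the first weight to every other weight. This is an invertible linear map, and it makes all weights positive. □

### 5.2 Placing Boxes on a Parabola

A set $J$ of sides is *admissible* if it is a singleton, or if it has a permutation $\sigma$ such that $j$ and $\sigma(j)$ always lie on different axes.

LEMMA 5.2. *Let $J$ be admissible, with $|J|=g$. There are local functions $t_J,Q_J$ of the sides in $J$ such that $Q_J\ge t_J^2$ everywhere, with equality for at least $(N/2)^{(g+1)k}$ distinct values of $t_J$.*

PROOF. If $J=\{j\}$, take $t_J=x_j$ and $Q_J=x_j^2$. Otherwise define
$$z_j(s)=y_j(s)-h_{\sigma(j)}(s),\qquad Z(s)=\sum_{j\in J}z_j(s)=\sum_{j\in J}\bigl(y_j(s)-h_j(s)\bigr).$$
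Level $s$ is *consistent* if all $z_j(s)$, $j\in J$, are equal. In that case $Z(s)=gz_j(s)$ for every $j\in J$. So at a consistent level, each side stores a head digit of another side plus a common offset. The offsets supply $k$ free digits beyond the $gk$ head digits.

Let $M=(g+1)k$. Let $v_1,\dots,v_M$ list first $Z(1),\dots,Z(k)$ and then all head digits of $J$. For each product $v_av_{a'}$ we define a substitute $q_{aa'}=q_{a'a}$.

| Product | Substitute | Equal to the product when |
|---|---|---|
| $Z(s)^2$ | $g\sum_jz_j(s)^2$ | level $s$ is consistent |
| $Z(s)Z(s')$, $s<s'$ | $g\sum_jz_j(s)\bigl(y_j(s')-h_j(s')\bigr)$ | level $s$ is consistent |
| $Z(s)h_j(s')$ | $g\,z_j(s)h_j(s')$ | level $s$ is consistent |
| $h_i(s)h_j(s')$, with $i,j$ not opposite | $h_i(s)h_j(s')$ | always |
| $h_i(s)h_j(s')$, with $i,j$ opposite and $s\le s'$ | $h_i(s)\bigl(y_{\sigma^{-1}(j)}(s')-z_i(s')\bigr)$ | level $s'$ is consistent |

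In the last row, either order may be used when $s=s'$. Expanding the $z_j$ shows that every substitute is a sum of single-side terms and terms of the form (5.1). For the last row, note that $\sigma^{-1}(j)$ is not on the axis of $j$, which is also the axis of $i$. Hence all substitutes are local.

We always have $|q_{aa'}-v_av_{a'}|\le2g^2N^2$. If level $s$ is inconsistent, then
$$q_{ss}-v_s^2=\sum_{i<j}\bigl(z_i(s)-z_j(s)\bigr)^2\ge1.$$
Put $\Gamma=3g^2N^2M^2$, and define
$$t_J=\sum_a\Gamma^{-a}v_a,\qquad Q_J=\sum_{a,a'}\Gamma^{-a-a'}q_{aa'}.$$

If all levels are consistent, then $Q_J=t_J^2$. Otherwise let $s$ be the first inconsistent level. Every substitute with $\min(a,a')<s$ is exact. Every other pair except $(s,s)$ has $a+a'\ge2s+1$. Therefore
$$Q_J-t_J^2\ \ge\ \Gamma^{-2s}-2g^2N^2M^2\,\Gamma^{-2s-1}\ >\ 0.$$

Now choose the head digits and the $k$ offsets freely from $\{0,\dots,N/2-1\}$. The resulting $y_j(s)$ are valid digits, and all levels are consistent. The $v_a$ are integers in $[0,\Gamma)$ that determine the choices. So the $(N/2)^M$ values of $t_J$ are distinct. □

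THEOREM 5.3. *Fix $d\ge2$ and $2\le r\le2d+1$. For all large $n$ there are sets $P$ of at most $n$ points for which $H(P)$ has at least the following number of vertices:*

1. *$\Omega((n/\log n)^d)$, for $r=2$ and positive weights;*
2. *$n^{d+(r-1)/2}/2^{O(\sqrt{\log n})}$, for real weights;*
3. *the same number as in part 2, for positive weights, if $r\ge3$ and $(d,r)\ne(2,3)$;*
4. *$n^{5/2}/2^{O(\sqrt{\log n})}$, for positive weights and $(d,r)=(2,3)$.*

PROOF. *Part 1.* Take $N=2$, all $2d$ sides, and $\sigma(j)=j+1$ cyclically. Let $t=\sum_j4^{k(j-1)}x_j$, which is injective. There are $4^{dk}$ vectors $x$ with all $z_j(s)=0$. On these vectors $t$ is a linear form in the head digits, so the last two rows of the table give a local function $Q_0$ that equals $t^2$ on them. For a sufficiently large $\Gamma$, the local function
$$Q=Q_0+\Gamma\sum_{j,s}z_j(s)^2$$
satisfies $Q\ge t^2$ everywhere. Lemma 5.1 gives $4^{dk}$ vertices from $O(k4^k)$ points with positive weights. Choose $k$ as large as $n$ permits.

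*Parts 2 and 3.* We partition the sides into $r-1$ admissible sets. Let $g=2d-r+2$, and use $\{1,\dots,g\}$ together with $r-2$ singletons. The first set is admissible in the following cases:

- If $g=1$, it is a singleton.
- If $g$ is even, use $\sigma=(1\,2)(3\,4)\cdots$.
- If $g\ge3$ is odd and $d\ge3$, use $\sigma=(1\,2\,3)(4\,5)\cdots$.

The only case left is $(d,r)=(2,3)$, where we use $\{1,2\}$ and $\{3,4\}$ instead.

Let $t$ have coordinates $t_J$, and let $Q=\sum_JQ_J$. The sets are disjoint, so Lemmas 5.2 and 5.1 give $(N/2)^{(2d+r-1)k}$ vertices from $O(kN^{2k+1})$ points. Take $k=\lfloor\sqrt{\log_2n}\rfloor$ and the largest even $N$ that $n$ permits. Then $N=2^{\Theta(\sqrt{\log n})}$ and $(N/2)^{2k}\ge n/2^{O(\sqrt{\log n})}$. This proves part 2.

Under the hypotheses of part 3, the partition has a singleton $\{j\}$. Listing it first makes $t_1=x_j$, so the weights can be taken positive.

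*Part 4.* Take $t_1=0$, $t_2=t_J$ and $Q=Q_J$, where $J$ consists of all four sides. Choose $k$ and $N$ as before. □

### 5.3 Evaluations of the Discrepancy Function

An algorithm might try to rule out many vertices at once, by evaluating $f$ at points that are not box sums. This does not help.

THEOREM 5.4. *Suppose that $H(P)$ has $V$ vertices. Any randomized algorithm that solves Problem 2.1 on $P$ with probability at least $2/3$, for every convex $f:\mathbb R^r\to\mathbb R$, makes at least $2V/3-1$ evaluations in the worst case. This holds even if it may evaluate $f$ anywhere in $\mathbb R^r$. In particular, each bound in Theorem 5.3 is a lower bound on the number of evaluations.*

PROOF. For each vertex $v$, choose an affine function $\ell_v$ that is zero at $v$ and at most $-1$ at the other vertices. Choose $\epsilon>0$ with $\epsilon\|v-v'\|^2\le1$ for all vertices $v,v'$. The convex function
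$$f_0(z)=\max_v\bigl(\ell_v(z)+\epsilon\|z-v\|^2\bigr)$$
vanishes at every vertex.

Choose $0<\delta<1$ so that the balls $B_v=\{z:\epsilon\|z-v\|^2\le\delta\}$ are disjoint, and put $f_v=\max(f_0,\ell_v+\delta)$. This function is convex and agrees with $f_0$ outside $B_v$. It equals $\delta$ at $v$ and zero at the other vertices, so $v$ is its unique maximizer on $H(P)$.

Suppose that the algorithm makes at most $q$ evaluations. Fix its random choices and run it on $f_0$. Its queries meet at most $q$ balls. For every other $v$, the run on $f_v$ is identical, and its output is correct for at most one such $v$. For a uniformly random vertex $v$, the success probability on $f_v$ is thus at most $(q+1)/V$. □

Theorems 3.2, 4.6, 5.3 and 5.4 together give the table in Section 1.1.
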